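\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{feature}{Characteristic}

\newcommand{\wasa}{\textsc{wasa}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathcal{C}}
\newcommand{\Deg}{\mathtt{Deg}}
\newcommand{\Par}{\mathtt{Par}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Consistent Domains of\\ Bipolar Weighted Argumentation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines where the mandatory characteristics of Mossakowski and Neuhaus for bipolar weighted argumentation can be satisfied. We take the characteristics with two small corrections, and consider classes of graphs that are closed under taking subgraphs and adding arguments without parents. Such a class admits a semantics with all the characteristics if and only if its balanced graphs have bounded spectral radius. In that case direct aggregation semantics, in closed form and with one global damping factor, already has them. No linearity, modularity, smoothness or method of computation is assumed of the competing semantics.
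\end{abstract}

\section{Introduction}

A system that evaluates a debate receives arguments, their initial plausibilities, and the attacks and supports between them. It returns an acceptability degree for each argument. Its designer has to make three choices:
\begin{enumerate}
\item \emph{Characteristics.} Which laws shall the degrees obey?
\item \emph{Domain.} Which argumentation graphs will the system accept?
\item \emph{Semantics.} How are the degrees determined?
\end{enumerate}
Mossakowski and Neuhaus \cite{MN16} answer the first question with a list of mandatory characteristics. They answer the third with direct aggregation semantics, which adds the degrees of supporters, subtracts those of attackers, and divides the result by a damping factor $d$. The second question leaves them with a dilemma. If $d$ depends on the graph, Independence fails. If $d$ is fixed, their guarantees need a bound on the indegree, at least in the part of the graph that is affected by cycles.

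It is natural to blame the formula and to look for a better one. Many semantics have been proposed since, together with sufficient conditions for their convergence \cite{AB18,MN18,Po18,Po19,Al26}. In this paper we ask how far such a search can go: on which domains can the mandatory characteristics be met by \emph{any} semantics? By a domain we mean a class of graphs that is closed under taking subgraphs and under adding arguments without parents.

The answer depends on one number, which we call the \emph{echo radius}. It is the largest spectral radius of a subgraph whose arguments form two camps, with supports inside the camps and attacks between them.

Sections~\ref{sec:basics} and~\ref{sec:notation} introduce the concepts. Section~\ref{sec:char} recalls the characteristics, with two corrections, and states the main theorem. Section~\ref{sec:direct} treats direct aggregation, and sections~\ref{sec:arbitrary} and~\ref{sec:construction} treat arbitrary semantics. Section~\ref{sec:comparison} compares the results with earlier work, and section~\ref{sec:future} discusses their limits.

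There are two main contributions. The first is that the characteristics can be satisfied on a domain exactly when its echo radius is bounded. Consequently direct aggregation, in closed form, works on every domain on which any semantics works. The second concerns compact scales such as $[0,1]$ and needs fewer characteristics. Consider a continuous, strictly monotone update rule in which equally strong attacks and supports cancel. If its fixed points can be chosen continuously in the weights throughout a domain, then again the echo radius is bounded.

\section{Basic Concepts}\label{sec:basics}

A \emph{scale} is an interval $D\subseteq\R$ that contains the neutral value $0$ and some positive number. The characteristics below are invariant under increasing homeomorphisms that preserve the neutral value. So we also cover $(0,1)$ with neutral value $\frac12$, and the extended real line.

\begin{definition}[Argumentation Graph]
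A \emph{graph} on a finite non-empty set $\mathcal A$ of arguments is a matrix $G=(g_{ab})_{a,b\in\mathcal A}$ with entries in $\{-1,0,1\}$. If $g_{ab}=1$, then $b$ supports $a$, and if $g_{ab}=-1$, then $b$ attacks $a$. In both cases there is an edge from $b$ to $a$, and $b$ is a \emph{parent} of $a$. A weighted attack/support argumentation graph (\wasa) is a triple $\A=\langle\mathcal A,G,w\rangle$ with $w\in D^{\mathcal A}$.
\end{definition}

A \emph{premise} is an argument without parents. A \emph{subgraph} is obtained by deleting arguments and edges.

\begin{definition}[Domain]
A \emph{domain} is a non-empty class $\dom$ of graphs that is closed under isomorphism, under taking subgraphs, and under adding a premise with arbitrary outgoing attacks and supports.
\end{definition}

Thus a participant may always withdraw a contribution or bring in an undisputed piece of evidence. Every domain contains all acyclic graphs. The class of all graphs is a domain. So is the class of graphs in which every strongly connected component has some given property that is inherited by subgraphs.

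\begin{definition}[Acceptability Semantics]
A \emph{semantics} on $\dom$ with scale $D$ assigns a vector $\Deg_\A\in D^{\mathcal A}$ to each \wasa{} $\A=\langle\mathcal A,G,w\rangle$ with $G\in\dom$.
\end{definition}

Write $\rho$ for the spectral radius and $|G|$ for the matrix of absolute values.

\begin{definition}[Echo Radius]
A graph $H$ is \emph{balanced} \cite{Ha53} if there are signs $s_a\in\{-1,1\}$ such that $h_{ab}=s_as_b$ whenever $h_{ab}\neq0$. The \emph{echo radius} of a graph and of a domain are
\[
\beta(G)=\max\{\rho(|H|): H\text{ is a balanced subgraph of }G\},
\qquad \beta(\dom)=\sup_{G\in\dom}\beta(G).
\]
\end{definition}

The number $\rho(|H|)$ is the exponential growth rate of the number of walks in $H$. Adding a premise does not change $\beta$. Hence $\dom_d=\{G:\beta(G)<d\}$ is a domain for every $d>0$.

\begin{example}\label{ex:hub}
Let each of $b_1,\dots,b_m$ attack $a$. If $a$ attacks each $b_i$ in return, the graph is balanced and $\beta=\sqrt m$. If instead $a$ supports each $b_i$, all balanced subgraphs are acyclic and $\beta=0$. Solving the equation $x=w+\frac1dGx$ of direct aggregation gives, respectively,
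\[
x_a=\frac{w_a-\frac1d\sum_i w_{b_i}}{1-m/d^2}
\qquad\text{and}\qquad
x_a=\frac{w_a-\frac1d\sum_i w_{b_i}}{1+m/d^2}.
\]
The first value is undefined for $m=d^2$ and reacts in the wrong direction for $m>d^2$. The second causes no trouble for any $m$, although both graphs have the same indegrees.
\end{example}

\section{Notation and auxiliary definitions}\label{sec:notation}

\begin{itemize}
\item We call $b$ a \emph{backer} (\emph{detractor}) of $a$ if some non-empty walk from $b$ to $a$ contains an even (odd) number of attacks.
\item The \emph{isolation} $\A|_b$ removes all edges incident with $b$ and sets the weight of $b$ to $0$.
\item As in \cite{MN18}, $x\prec y$ means that $x<y$, or that $x=y$ is the minimum or maximum of $D$.
\item A \emph{profile} is a finite integer combination of formal symbols $\delta_x$, $x\in D$. For $x\in D^{\mathcal A}$, the profile of the parents of $a$ is $\Par_a(x)=\sum_b g_{ab}\delta_{x_b}$.
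\item An interval $I=[x,y]\subseteq D$ is \emph{proper} if $x<y$. We put $\partial I=\delta_y-\delta_x$. For a finite list $S$ of such intervals, proper or not, $\partial S=\sum_{I\in S}\partial I$.
\end{itemize}

We use the following parts of Perron--Frobenius theory \cite[Chapter 8]{HJ}.

\begin{fact}\label{fact:pf}
Let $M$ be a non-negative square matrix. Then $\rho(M)$ is an eigenvalue with non-negative left and right eigenvectors, and it is monotone in the entries of $M$. If $Mv\geq\lambda v$ or $v^TM\geq\lambda v^T$ for some non-zero $v\geq0$, then $\rho(M)\geq\lambda$.
\end{fact}

\section{Characteristics of Acceptability Semantics}\label{sec:char}

\subsection{Mandatory Characteristics}

The following are the mandatory characteristics of \cite{MN16}.\footnote{Stickiness is defined there only for support graphs on $[0,1]$ and is derived from the others. We do not need it. It is immediate for the semantics of section~\ref{sec:direct}.} On a domain, each is required whenever all graphs that it mentions belong to the domain.

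We make two corrections, both in line with \cite{MN18}. Strict inequalities are relaxed to $\prec$ at both ends of the scale. Further, Parent Monotony speaks only of adding or removing parents of non-negative degree, since by Neutrality and Reinforcement a supporter of negative degree lowers its target. Both corrections weaken the requirements, so our impossibility results do not depend on them.

\begin{feature}[Anonymity]
Isomorphisms of \wasa{} preserve degrees.
\end{feature}
\begin{feature}[Independence]
Forming the disjoint union with another \wasa{} changes no degree.
\end{feature}
\begin{feature}[Equivalence]
Two arguments of a \wasa{} have the same degree if they agree in their weights, in the multisets of degrees of their attackers, and in those of their supporters.
\end{feature}
\begin{feature}[Directionality]
Adding an edge into $b$ does not change the degree of any $a\neq b$ that is unreachable from $b$.
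\end{feature}
\begin{feature}[Conservativity]
The degree of a premise is its weight.
\end{feature}
\begin{feature}[Initial Monotony]
If $a$ and $b$ have the same attackers and the same supporters, and $w_a<w_b$, then $\Deg_\A(a)\prec\Deg_\A(b)$.
\end{feature}
\begin{feature}[Neutrality]
If $\Deg_\A(b)=0$, then $\Deg_\A=\Deg_{\A|_b}$.
\end{feature}
\begin{feature}[Parent Monotony]
Let $a$ have the same weight in $\A$ and $\A'$. Suppose that, from $\A$ to $\A'$, its parents change only by the loss of attackers and the gain of supporters, all of non-negative degree. If no remaining attacker rises and no old supporter falls in degree, then $\Deg_\A(a)\leq\Deg_{\A'}(a)$.
\end{feature}
\begin{feature}[Impact]
Let $\Deg_\A(b)>0$. If $b$ attacks $a$ and is not a backer of $a$, then $\Deg_\A(a)\prec\Deg_{\A|_b}(a)$. If $b$ supports $a$ and is not a detractor of $a$, then $\Deg_{\A|_b}(a)\prec\Deg_\A(a)$.
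\end{feature}
\begin{feature}[Reinforcement]
Let $a$ have the same weight, attackers and supporters in $\A$ and $\A'$. If, from $\A$ to $\A'$, no attacker rises, no supporter falls and some parent changes in degree, then $\Deg_\A(a)\prec\Deg_{\A'}(a)$.
\end{feature}
\begin{feature}[Causality]
If $\Deg_\A(a)\neq w_a$, then $a$ has a parent of non-zero degree.
\end{feature}
\begin{feature}[Neutralisation]
If an attacker and a supporter of $a$ have the same degree, deleting their two edges into $a$ changes no degree.
\end{feature}
\begin{feature}[Continuity]
For each fixed graph, the degrees are continuous in $w$.
\end{feature}
\begin{feature}[Interchangeability]
If $\Deg_\A(b)=\Deg_\A(c)$, then for any $a$, exchanging the entries $g_{ab}$ and $g_{ac}$ changes no degree.
\end{feature}

\subsection{Consistent Domains}

We call a domain \emph{consistent} if some semantics on it, with some scale, satisfies all mandatory characteristics.

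\begin{theorem}\label{thm:main}
For every domain $\dom$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\dom$ is consistent.
\item[(b)] For every scale, some semantics on $\dom$ satisfies all mandatory characteristics.
\item[(c)] For some $d\geq1$, the semantics $\Deg_\A=(\Id-\frac1dG)^{-1}w$ with scale $\R$ is defined throughout $\dom$ and satisfies all mandatory characteristics.
\item[(d)] $\beta(\dom)<\infty$.
\end{enumerate}
Moreover, (c) holds with a given $d$ if and only if $\dom\subseteq\dom_d$.
\end{theorem}

Before giving the proof, we apply the theorem to some natural restrictions.

\begin{corollary}\label{cor:domains}
\begin{enumerate}
\item A domain is consistent if its graphs have bounded indegree, or bounded outdegree, counting only edges that lie on directed cycles.
\item The graphs in which every directed cycle has an odd number of attacks form a consistent domain.
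\item The domain generated by a family of loop-free symmetric graphs is consistent if and only if the family has bounded indegree.
\item For no $\ell$ does a consistent domain contain all planar support graphs whose directed cycles have length at least $\ell$ and pass through one common argument.
\item If a consistent domain is closed under turning attacks into supports, then for large enough $d$ the iteration $x\mapsto w+\frac1dGx$ converges on all its graphs, and the limit satisfies all mandatory characteristics.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Edges on no cycle do not affect $\rho(|G|)$, which is at most the largest row sum and at most the largest column sum. (2) All balanced subgraphs are acyclic, so $\beta=0$. (3) A loop-free symmetric graph of maximal indegree $\Delta$ contains a balanced star, so $\sqrt\Delta\leq\beta\leq\Delta$. (4) A union of $m$ support cycles of length $\ell\geq2$ that share just one argument has $\beta=m^{1/\ell}$. (5) Here $\rho(G)\leq\rho(|G|)\leq\beta(\dom)$.
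\end{proof}

\section{Direct Aggregation Semantics}\label{sec:direct}

We show that a bounded echo radius is sufficient. To treat all scales together, we use influence functions as in \cite{MN18}.

\subsection{Definition}

\begin{definition}[Influence Function]
An \emph{influence function} is a continuous map $\iota:\R\times D\to D$ such that $\iota(0,w)=w$, $\iota$ is $1$-Lipschitz in its first variable, and a strict increase of either variable increases the value in the sense of $\prec$.
\end{definition}

Applying $\iota$ componentwise, we consider the equation
\begin{equation}\label{eq:direct}
x=\iota\bigl(\tfrac1dGx,\,w\bigr).
\end{equation}
If $D$ is closed in $\R$, we may take for $\iota(t,w)$ the point of $D$ nearest to $w+t$. For $D=\R$ this is direct aggregation.

\begin{theorem}\label{thm:exist}
If $\beta(G)<d$, then \eqref{eq:direct} has exactly one solution, and it is continuous in $w$.
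\end{theorem}
\begin{proof}
Let $\Theta$ be diagonal with entries in $[0,1]$. We claim that $\Id-\frac1d\Theta G$ is invertible. Suppose $dv=\Theta Gv$ with $v\neq0$. Choose signs with $s_av_a=|v_a|$, and let $H$ consist of the edges with $g_{ab}=s_as_b$. Then
\[
d|v_a|=\theta_a\sum_b s_ag_{ab}s_b|v_b|\leq\sum_b|h_{ab}|\,|v_b|.
\]
So $\rho(|H|)\geq d$ by Fact~\ref{fact:pf}, a contradiction.

Put $\Psi_w(x)=x-\iota(\frac1dGx,w)$ for $x\in\R^{\mathcal A}$. For any $x,x'$ we have $\Psi_w(x)-\Psi_w(x')=(\Id-\frac1d\Theta G)(x-x')$ with some such $\Theta$. These $\Theta$ form a compact set, so there is $c>0$, independent of $w$, with
\[
\|\Psi_w(x)-\Psi_w(x')\|\geq c\|x-x'\|.
\]
Thus $\Psi_w$ is injective and has closed image. The image is open by invariance of domain. Hence $\Psi_w$ has exactly one zero $x(w)$. Finally, $c\|x(w)-x(w')\|\leq\|\Psi_{w'}(x(w))\|$, which tends to $0$ as $w'\to w$.
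\end{proof}

\subsection{Properties}

The proof of the next theorem is in the appendix.

\begin{theorem}\label{thm:properties}
On every domain $\dom\subseteq\dom_d$, the solution of \eqref{eq:direct} satisfies all mandatory characteristics.
\end{theorem}

\section{Arbitrary Semantics}\label{sec:arbitrary}

We turn to necessity. First we show that the degrees of a semantics with the mandatory characteristics are determined by local equations. Then we identify a configuration that these equations must not permit.

\subsection{Local Rules}

\begin{definition}[Rule]
A \emph{rule} assigns a value $F(w,\mu)\in D$ to each $w\in D$ and each profile $\mu$, such that
\begin{enumerate}
\item[(R1)] $F(w,0)=w$ and $F(w,\mu+\delta_0)=F(w,\mu)$;
\item[(R2)] for fixed $m$ and fixed signs, $F(w,\pm\delta_{x_1}\pm\dots\pm\delta_{x_m})$ is continuous in $(w,x_1,\dots,x_m)$;
\item[(R3)] $F(w,\mu)\prec F(w,\mu+\partial I)$ for every proper interval $I$.
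\end{enumerate}
A \emph{solution} of $F$ on a \wasa{} is a vector $x\in D^{\mathcal A}$ with $x_a=F(w_a,\Par_a(x))$ for all $a$.
\end{definition}

A rule need not depend on its profile through a sum, or through any other single number.

\begin{theorem}\label{thm:rule}
Let a semantics on a domain satisfy the mandatory characteristics. Then there is a rule such that $\Deg_\A$ is its only solution, for every \wasa{} $\A$ over the domain.
\end{theorem}
\begin{proof}
Take an argument of weight $w$ whose parents are premises, with weights and signs that give the profile $\mu$. Let $F(w,\mu)$ be its degree. By Anonymity, Conservativity, Neutralisation and Independence, this depends only on $w$ and $\mu$. Then (R1) follows from Conservativity and Neutrality, and (R2) from Continuity. For (R3) with $I=[x,y]$, add an attacker and a supporter of weight $x$, raise the supporter to $y$, and apply Reinforcement.

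Given $\A$ and $x\in D^{\mathcal A}$, let $\A_0$ be $\A$ together with an isolated premise $b^*$ of weight $x_b$ for each $b$. Let $\A_1$ arise from $\A_0$ by making every edge that starts at $b$ start at $b^*$ instead. By Independence, $a$ has degree $\Deg_\A(a)$ in $\A_0$. By Directionality and Independence, it has degree $F(w_a,\Par_a(x))$ in $\A_1$.

If $x=\Deg_\A$, then each $b$ has the same degree as $b^*$ in $\A_0$. If $x$ is a solution, the same holds in $\A_1$. In either case Interchangeability lets us move the edges one at a time without changing any degree. All intermediate graphs lie in the domain. So $\A_0$ and $\A_1$ have the same degrees, which proves both claims.
\end{proof}

\subsection{Echoes}

\begin{definition}[Driving, Echo]
Fix a rule $F$. A list $S$ of intervals \emph{drives} the interval $[x,y]$ if there are $w$ and $\mu$ with
\[
F(w,\mu)<x\qquad\text{and}\qquad F(w,\mu+\partial S)>y .
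\]
An \emph{echo} on a graph assigns a proper interval $I_a$ to each argument, so that $I_a$ is driven by the list of the intervals of the parents of $a$. A \emph{weak echo} is defined in the same way with $\leq$ and $\geq$.
\end{definition}

Informally, if all parents of $a$ cross their intervals, then in a suitable context $a$ crosses its own. The next theorem is the core of the paper. It is proved in section~\ref{sec:construction}.

\begin{theorem}\label{thm:echo}
For every rule there is a number $B$ such that every graph $H$ with $\rho(|H|)\geq B$ has a subgraph that carries an echo.
\end{theorem}

On a balanced graph, the contexts can be supplied by premises. Let $H$ be balanced with signs $s$. Write $x\sqsubseteq y$ if $s_ax_a\leq s_ay_a$ for all arguments $a$ of $H$, and $x\sqsubset y$ if all these inequalities are strict. If $x\sqsubseteq y$ and $J_b$ is the interval between $x_b$ and $y_b$, then in $H$
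\begin{equation}\label{eq:difference}
\Par_a(y)-\Par_a(x)=s_a\sum_{b\text{ parent of }a}\partial J_b .
\end{equation}
Let $H$ carry a weak echo with witnesses $(w_a,\mu_a)$, and let $x^-\sqsubset x^+$ be the vectors of endpoints of its intervals. Put $\nu_a=\mu_a-\Par_a(x^-)$ if $s_a=1$, and $\nu_a=\mu_a-\Par_a(x^+)$ if $s_a=-1$. Give $a$ the weight $w_a$, and give it premises of its own that contribute the profile $\nu_a$. We call the resulting \wasa{} the \emph{realisation}. Its solutions correspond to the fixed points of the map
\[
f_a(x)=F(w_a,\nu_a+\Par_a(x)).
\]
By \eqref{eq:difference} and (R3), $f$ preserves $\sqsubseteq$, and
\begin{equation}\label{eq:repel}
f(x^-)\sqsubseteq x^-\sqsubset x^+\sqsubseteq f(x^+).
\end{equation}
For an echo, all three relations are $\sqsubset$.

\begin{theorem}\label{thm:noecho}
Let a semantics on a domain $\dom$ satisfy the mandatory characteristics. Then no balanced graph in $\dom$ carries a weak echo for its rule.
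\end{theorem}
\begin{proof}
Take a counterexample $H$ with the fewest arguments, and its realisation. Fix an argument $a$ of $H$, and let $I_a=[u,v]$. We may assume that the signs were chosen with $s_a=1$.

For $t\in D$, delete the edges into $a$ and give $a$ the weight $t$. Let $z(t)$ be the resulting degrees of the arguments of $H$. Then $z$ is continuous. By Theorem~\ref{thm:rule}, $z(t)$ is the only vector with $z_a=t$ and $z_b=f_b(z)$ for $b\neq a$. Hence $\varphi(t)=f_a(z(t))$ has exactly one fixed point, namely the degree $t_0$ of $a$ in the realisation. This description remains valid if we alter the weight or the premises of $a$, which does not alter $z$.

We claim that $x^+\sqsubseteq z(v)$. Let $y$ be the componentwise $\sqsubseteq$-minimum of these two vectors, and let $W=\{b:y_b\neq x_b^+\}$. Then $a\notin W$. For $b\in W$ we have
\[
s_bf_b(y)\leq s_bf_b(z(v))=s_by_b<s_bx^+_b\leq s_bf_b(x^+).
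\]
By \eqref{eq:difference}, the intervals between $y_b$ and $x_b^+$ form a weak echo on the subgraph induced by $W$. By minimality $W$ is empty, as claimed. Likewise $z(u)\sqsubseteq x^-$. With \eqref{eq:repel} we get $\varphi(u)\leq u$ and $\varphi(v)\geq v$. So $t_0\in[u,v]$.

Suppose $t_0>u$. Then $\varphi(u)<u$. As $t_0$ might be the maximum of $D$, we first move it into the interior. For each parent $b$ of $a$ in $H$, give $a$ a new premise of weight $0$ with the opposite edge sign. Move its weight linearly to $z_b(u)$. At the same time move the weights of the old premises of $a$ to $0$, and the weight of $a$ to $u$. At the end $\varphi(u)=u$ by (R1). So the degree of $a$ moves continuously from $t_0$ to $u$. Stop when it first equals $t_1=(u+t_0)/2$. Until then $u$ was never a fixed point, so we still have $\varphi(u)<u$.

Now add a premise of small weight $\varepsilon>0$ that supports $a$. By (R1)--(R3), the new function satisfies $\varphi(u)<u$ and $\varphi(t_1)\geq t_1$. So the new degree of $a$ lies in $(u,t_1]$. But the new premise is not a detractor of $a$, because $H$ is balanced, and $t_1$ is interior to $D$. Impact therefore requires a degree above $t_1$, a contradiction.

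If $t_0=u$, then $\varphi(v)>v$. The same argument applies with $v$ in place of $u$ and a new attacker in place of the new supporter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a). Let $B$ be the bound of Theorem~\ref{thm:echo} for the rule of Theorem~\ref{thm:rule}. Subgraphs of balanced graphs are balanced, so Theorem~\ref{thm:noecho} gives $\beta(\dom)\leq B$. This is (d).

Assume (d), and take $d\geq1$ with $d>\beta(\dom)$. Theorems~\ref{thm:exist} and~\ref{thm:properties} give (c), and (b) for scales that are closed in $\R$. Every scale is mapped onto such a scale by an increasing homeomorphism fixing $0$, so (b) follows. Each of (b) and (c) implies (a).

The same two theorems give (c) whenever $\dom\subseteq\dom_d$. Conversely, let $H\in\dom$ be balanced with $\rho(|H|)\geq d$, and let $p\geq0$ be a right eigenvector for $\rho(|H|)$. On the support of $p$, the intervals $[0,p_a]$ form a weak echo for direct aggregation, with witnesses $(0,0)$. By Theorem~\ref{thm:noecho}, (c) fails for this $d$.
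\end{proof}

\subsection{Compact Scales}

Impact and Interchangeability are not on every list of principles. On compact scales we can do without them. The next theorem, proved in the appendix, allows a rule to have many solutions, and a semantics to choose among them in any way.

\begin{theorem}\label{thm:compact}
Let $F$ be a rule on a compact scale that is non-decreasing in $w$, and let $\dom$ be a domain. If on each graph of $\dom$ a solution of $F$ can be chosen as a continuous function of the weights, then $\beta(\dom)<\infty$.
\end{theorem}

\section{Construction of Echoes}\label{sec:construction}

This section proves Theorem~\ref{thm:echo} for a fixed rule $F$. The idea is that profiles telescope. If an interval $J$ is cut into pieces $I_1,\dots,I_N$, then $\partial J=\sum_i\partial I_i$. So many parents that move a little have the same effect as one parent that moves a lot. We deduce that suitable groups of $k$ pieces drive intervals whose size grows with $k$. An eigenvector of the graph then tells us which size each argument needs. The difficulty is that each interval must both drive and be driven, and that $F$ may have no useful derivatives.

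Fix a proper compact interval $X$ in the interior of $D$. All intervals in this section are closed subintervals of $X$. We record two observations.
\begin{enumerate}
\item[(O1)] Driving is preserved by enlarging the list, by shrinking the target, and by sufficiently small changes of all endpoints.
\item[(O2)] A proper interval $J$ drives all sufficiently short intervals, in particular all points.
\end{enumerate}
The first follows from (R2) and (R3). For the second, let $y\in X$. Then $F(y,\partial J)>y$, so $F(w,\partial J)>y$ for some $w<y$. Thus $J$ drives every interval inside the neighbourhood $(w,F(w,\partial J))$ of $y$. Take a Lebesgue number of this cover of $X$.

By (O2), we can cut $X$ into equal parts that are driven by $X$. Let $X'$ be one of them. Refine the subdivision into $q$ equal \emph{cells}, each driven by $X'$. Put
\[
\theta=\frac1{1200\,q},\qquad K=\frac q{\theta^3}.
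\]

\subsection{Sharing the Effect of an Interval}

A \emph{partition} of an interval is a finite sequence of consecutive closed \emph{pieces}, which may be points. An \emph{$N$-partition} of a cell $C$ has $N$ pieces, each of length at most $2|C|/N$.

\begin{definition}[Request, Feeding]
A \emph{request} on an interval $Y$ at resolution $N$ is a finite list of pairs $(P_t,r_t)$. Here $P_t$ is a partition of a subinterval of $Y$ into $M_t$ pieces, $r_t$ is a positive integer, and
\[
r_tM_t\geq KN,\qquad \sum_t 1/r_t\leq6 .
\]
Given a set $U$ of intervals, a piece of $P_t$ is \emph{bad} if some $r_t^4$ distinct members of $U$ together fail to drive it. The set $U$ \emph{answers} the request if each $P_t$ has at most $M_t/(400r_t)$ bad pieces.

A cell \emph{$(N,n)$-feeds} $Y$ if, for every $N$-partition of the cell and every request on $Y$ at resolution $N$, some $n$ proper pieces of the partition answer the request.
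\end{definition}

Note that $(N,n)$-feeding implies $(N,n')$-feeding for $n'\leq n$.

\begin{lemma}\label{lem:feed}
Let $J\in\{X,X'\}$ drive $Y$. For every $n$ and all sufficiently large $N$, some cell contained in $J$ $(N,n)$-feeds $Y$.
\end{lemma}
\begin{proof}
Let $(w,\mu)$ witness that $J$ drives $Y$. By (R2) and compactness, for large $N$ we have
\begin{equation}\label{eq:robust}
F(w,\mu+\partial J-\partial S)>\max Y
\end{equation}
for every list $S$ of at most $qn$ intervals of length at most $2|X|/N$.

Suppose that every cell in $J$ has an $N$-partition and a request that no $n$ of its proper pieces answer. Call the proper pieces of these $N$-partitions \emph{sources}. There are at most $qN$ sources, and their profiles $\partial I$ sum to $\partial J$. Merge the requests into one list $(P_t,r_t)$, ordered so that $r_1\geq r_2\geq\cdots$. Put $\omega_t=\theta/r_t$. Then
\begin{equation}\label{eq:budget}
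\omega_1\leq\omega_2\leq\cdots,\qquad \sum_t\omega_t\leq1,\qquad qN\leq\omega_t^3r_t^4M_t .
\end{equation}
For each $t$, spread mass $\omega_t/M_t$ uniformly over each proper piece of $P_t$. The sum of all these masses is a measure $m$ without atoms and of total mass at most $1$. Call a piece $I$ of $P_t$ \emph{heavy} if $m(I)>1/(\omega_tM_t)$. At most $\omega_tM_t$ pieces of $P_t$ are heavy.

We choose pairs $(S,I)$ greedily, in stages $t=1,2,\dots$. In stage $t$ we repeat the following as long as possible. Choose a set $S$ of $r_t^4$ unused sources, and a piece $I$ of $P_t$ that is not heavy and is disjoint from all targets chosen earlier, such that $S$ does not drive $I$. The members of $S$ are now used, and $I$ is a \emph{target}.

At the end, list the chosen pairs $(S_i,I_i)$ with their targets from left to right. We start from $F(w,\mu)<\min Y$ and add the profiles $\partial S_i$ in this order. If the value is below $\min I_i$ before step $i$, then it is at most $\max I_i$ afterwards, because $S_i$ does not drive $I_i$. Since $\max I_i<\min I_{i+1}$, induction gives
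\[
F\Bigl(w,\mu+\sum_i\partial S_i\Bigr)\leq\max Y .
\]
By \eqref{eq:robust}, more than $qn$ sources are unused. So one cell contains a set $U$ of $n$ unused sources.

We count the pieces of $P_t$ that are bad for $U$. By (O1) and (O2) they are proper. Each is heavy or meets a target from a stage $t'\leq t$, since otherwise stage $t$ could have continued. By \eqref{eq:budget}, a pair $(S,I)$ from such a stage satisfies
\[
m(I)\leq\frac1{\omega_{t'}M_{t'}}\leq\omega_{t'}^2\frac{|S|}{qN}\leq\omega_t^2\frac{|S|}{qN}.
\]
These targets therefore have total mass at most $\omega_t^2$. A proper piece of $P_t$ has mass at least $\omega_t/M_t$, so they contain at most $\omega_tM_t$ such pieces. Moreover, each of these targets used at least $r_t^4$ sources, so there are at most $qN/r_t^4\leq\omega_t^3M_t$ of them. Each meets at most two proper pieces of $P_t$ that it does not contain. Altogether the number of bad pieces is at most
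\[
(2\omega_t+2\omega_t^3)M_t\leq3\omega_tM_t\leq M_t/(400r_t).
\]
So $U$ answers the request of its own cell, a contradiction.
\end{proof}

The cell in Lemma~\ref{lem:feed} may depend on $N$. We remove this dependence with Brown's lemma \cite{Br71}.

\begin{fact}\label{fact:brown}
For every colouring of the positive integers with finitely many colours, there are a colour and an integer $g$ such that this colour contains arbitrarily long increasing sequences whose consecutive differences are at most $g$.
\end{fact}

\begin{lemma}\label{lem:cells}
There are cells $C_1\subseteq X$ and $C_2,C_3\subseteq X'$, and an integer $Q\geq K$, with the following property. For all $L$ and $n$ there are $N_1<\dots<N_L$ with $K\leq N_{i+1}/N_i\leq Q$ such that, with parameters $(N_i,n)$ for each $i$,
\[
C_1\text{ feeds }X',\qquad C_2\text{ feeds }C_1,\qquad C_3\text{ feeds }C_2 .
\]
\end{lemma}
\begin{proof}
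Lemma~\ref{lem:feed} applies to the pair $(X,X')$ and to the finitely many pairs $(X',C)$, where $C$ is a cell. So there is a function $n(e)\to\infty$ such that, for all large $e$, we can choose $C_1(e)$, $C_2(e)$ and $C_3(e)$ in turn with the three properties for the parameters $(K^e,n(e))$. Colour $e$ by this triple of cells, and give the finitely many remaining $e$ an extra colour. Fact~\ref{fact:brown} yields a triple and a number $g$. Put $Q=K^g$. Dropping initial terms of a long sequence of this colour ensures $n(e)\geq n$ on the remaining terms.
\end{proof}

\subsection{Families that Drive Each Other}

From now on $Q$ is fixed. It depends only on $F$ and on the choices made above, and not on any graph.

\begin{definition}[Types]
A \emph{type} is a pair $(c,i)$ of a colour $c\in\{1,2,3\}$ and a level $i\in\{1,\dots,L\}$. There is an \emph{arrow} from $\sigma=(c,i)$ to $\tau=(c',i')$ if
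\begin{equation}\label{eq:colours}
(c,c')\in\{(1,2),(1,3),(2,1),(3,2)\}
\end{equation}
and $i'\leq i+2$. Its \emph{ratio} is $r_{\sigma\tau}=\max(1,Q^{i-i'+1})$.
\end{definition}

The sum of $1/r_{\sigma\tau}$ over the arrows leaving one type is at most $2(2+Q^{-1}+Q^{-2}+\cdots)\leq6$. The same bound holds for the arrows entering one type.

We need the following case of the Lov\'asz Local Lemma. It follows from \cite[Lemma 5.1.1]{AS} by giving each event twice its probability as its parameter.

\begin{fact}\label{fact:lll}
Consider finitely many events, each determined by some of a family of independent random variables. Suppose that, for each event, the events that share a variable with it, including itself, have probabilities summing to at most $\frac14$. Then with positive probability none of the events occurs.
\end{fact}

\begin{lemma}\label{lem:families}
For all $L$ and $n$ there are sets $U_\tau$ of $n$ proper intervals, one for each type, with the following property. For every arrow $\sigma\to\tau$, at least $n/2$ members of $U_\tau$ are driven by every set of $r_{\sigma\tau}^4$ members of $U_\sigma$.
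\end{lemma}
\begin{proof}
Take $N_1,\dots,N_L$ from Lemma~\ref{lem:cells}, and write $N_\tau=N_i$ for $\tau=(c,i)$. We shall choose an $N_\tau$-partition $P_\tau$ of $C_c$ for each type. A choice is described by the lengths $\lambda_{\tau j}$ of the pieces. The possible vectors $\lambda$ form a compact convex set $\Lambda$.

For each $\lambda$ and $\sigma$, the pairs $(P_\tau,r_{\sigma\tau})$ with $\sigma\to\tau$ form a request at resolution $N_\sigma$. Indeed, $r_{\sigma\tau}N_\tau\geq KN_\sigma$ follows from $K\leq N_{i+1}/N_i\leq Q$. By \eqref{eq:colours}, it is a request on the interval that the cell of $\sigma$ feeds. So it is answered by $n$ proper pieces of $P_\sigma$.

For a set $U$ of $n$ indices, let $O_{\sigma U}$ be the set of those $\lambda$ for which the pieces of $P_\sigma$ indexed by $U$ are proper and answer this request. By (O1), these sets are open in $\Lambda$, and for each $\sigma$ they cover $\Lambda$. Take a continuous partition of unity $(\pi_{\sigma U})_U$ subordinate to this cover. We regard it as a probability distribution on answers. Put
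\[
\gamma_{\sigma j}(\lambda)=\frac1n\sum_{U\ni j}\pi_{\sigma U}(\lambda).
\]
Then $\sum_j\gamma_{\sigma j}=1$, and $\gamma_{\sigma j}(\lambda)>0$ implies $\lambda_{\sigma j}>0$.

We choose $\lambda$ so that no piece is selected too often. By Brouwer's theorem, the map that sends $\lambda$ to the point of $\Lambda$ nearest to $\lambda-\gamma(\lambda)$ has a fixed point. There,
\[
\langle\gamma(\lambda),\lambda'-\lambda\rangle\geq0\qquad\text{for all }\lambda'\in\Lambda .
\]
Fix $\sigma$, and let $j$ maximise $\gamma_{\sigma j}$. Then $\lambda_{\sigma j}>0$. Any piece $j'$ with $\gamma_{\sigma j'}<\gamma_{\sigma j}$ has the largest permitted length, since otherwise moving some length from $j$ to $j'$ would violate the inequality. At most $N_\sigma/2$ pieces have that length. So at least $N_\sigma/2$ indices attain the maximum, and all $\gamma_{\sigma j}$ are at most $2/N_\sigma$.

At this $\lambda$, draw the sets $U_\sigma$ independently according to $\pi_\sigma$. Consider an arrow $\sigma\to\tau$ with ratio $r$, and note that $\sigma\neq\tau$. Given $U_\sigma$, at most $N_\tau/(400r)$ pieces of $P_\tau$ are bad. Each lies in $U_\tau$ with probability at most $2n/N_\tau$. By Markov's inequality, the event that more than $n/2$ members of $U_\tau$ are bad has probability at most $1/(100r)$. The events that involve a given variable have total probability at most $12/100$, and each event involves two variables. By Fact~\ref{fact:lll}, all of them can be avoided.
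\end{proof}

\subsection{Assigning Types to Arguments}

\begin{lemma}\label{lem:types}
Let $\rho(|H|)\geq1024Q^8+1$. For some $L$, types can be assigned to a non-empty set $V$ of arguments of $H$ with the following property. For each $a\in V$, of type $\tau$, there is an arrow $\sigma\to\tau$ such that $a$ has at least $r_{\sigma\tau}^4$ parents in $V$ of type $\sigma$.
\end{lemma}
\begin{proof}
Ignore the signs of the edges and delete the loops. The spectral radius $\rho_0$ of what remains is at least $1024Q^8$. Take a non-negative left eigenvector $y$ and discard the arguments outside its support. For an argument $b$ and a set $Z$ of arguments put
\[
\mathit{sh}(b,Z)=\frac1{\rho_0y_b}\sum\{y_a: a\in Z,\ b\text{ is a parent of }a\}.
\]
This is a probability measure in $Z$ that gives no mass to $b$.

The colours are found in two passes, as in \cite{CL74}. Order the arguments. Going forwards, put $b$ into $Z_0$ if $\mathit{sh}(b,\{a\in Z_0:a<b\})<\frac12$. Going backwards through $Z_0$, put $b$ into $Z_1$ if $\mathit{sh}(b,\{a\in Z_1:a>b\})<\frac14$. Let $Z_2$ consist of the $b\notin Z_1$ with $\mathit{sh}(b,Z_1)\geq\frac14$, and let $Z_3$ consist of the arguments outside $Z_1\cup Z_2$. Then $Z_0\subseteq Z_1\cup Z_2$. For $c=1,2,3$, give colour $c$ to the members of $Z_c$.

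If $b\in Z_1$, then $\mathit{sh}(b,Z_1)<\frac34$, so $\mathit{sh}(b,Z_2\cup Z_3)>\frac14$. If $b\in Z_3$, then $\mathit{sh}(b,Z_0)\geq\frac12$ and $\mathit{sh}(b,Z_1)<\frac14$, so $\mathit{sh}(b,Z_2)>\frac14$. Keep only the edges whose source and target colours form a pair in \eqref{eq:colours}. The resulting matrix $H_1$ satisfies $y^TH_1\geq\frac14\rho_0y^T$. By Fact~\ref{fact:pf}, $\rho(H_1)=R^2$ for some $R\geq16Q^4$.

Take a non-zero $p\geq0$ with $H_1p=R^2p$, and let $V$ be its support. Give $a\in V$ the level $i(a)=i_0-\lfloor\log_Rp_a\rfloor$, where $i_0$ makes all levels positive. Let $L$ be the largest level. Fix $a\in V$. A parent $b\in V$ of $a$ in $H_1$ has $p_b\leq R^2p_a$. Hence
\[
j:=i(b)-i(a)+2\geq0\qquad\text{and}\qquad p_b<R^{3-j}p_a .
\]
So there is an arrow from the type of $b$ to the type of $a$, with ratio $r=\max(1,Q^{j-1})$.

The values $p_b$ of these parents sum to $R^2p_a$, and the parents have at most two colours. Since $2\sum_{j\geq0}2^{-j-2}=1$, for some $j$ the parents of one type with this value of $j$ contribute at least $2^{-j-2}R^2p_a$. Their number exceeds $2^{-j-2}R^{j-1}$. For $j\leq1$ it is therefore at least $1=r^4$. For $j\geq2$ it is at least $(R/16)^{j-1}\geq Q^{4(j-1)}=r^4$.
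\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:echo}]
Put $B=1024Q^8+1$. Given $H$, take $V$ and $L$ from Lemma~\ref{lem:types}, and apply Lemma~\ref{lem:families} with $n=2|V|$. For $a\in V$, let $\sigma\to\tau$ be the arrow given by Lemma~\ref{lem:types}. At least $|V|$ members of $U_\tau$ are driven by every set of $r_{\sigma\tau}^4$ members of $U_\sigma$. Choose $I_a$ among these, so that arguments of the same type receive distinct intervals. Then the intervals of the parents of $a$ include $r_{\sigma\tau}^4$ distinct members of $U_\sigma$. By (O1) they drive $I_a$. This is an echo on the subgraph induced by $V$.
\end{proof}

\section{Comparison to previous work}\label{sec:comparison}

The characteristics and direct aggregation semantics come from \cite{MN16}. A related list of principles is due to Amgoud and Ben-Naim \cite{AB18}, where cancellation of equal attacks and supports is called Franklin. In \cite{MN18}, sum-based modular semantics are shown to converge under indegree bounds, and it is shown that none of them converges on all graphs. That impossibility concerns one aggregation function and one iteration. It leaves open other rules, other ways of finding solutions, and all domains between bounded indegree and the class of all graphs. Theorem~\ref{thm:main} covers these.

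Potyka \cite{Po19} derives convergence from the contraction principle, and proposes continuous dynamics for the cases where iteration fails \cite{Po18,Po19}. Such dynamics select a solution of the same local equations. So for the rules of Theorem~\ref{thm:compact}, they cannot give degrees that are continuous in the weights on any domain of unbounded echo radius.

Alfano et al.\ \cite{Al26} refine the contraction conditions to strongly connected components, and use the order $\sqsubseteq$ on balanced graphs to obtain further sufficient conditions for convergence. Semantics that converge on all graphs are given in \cite{MN18,WS26}. By Theorem~\ref{thm:main}, any semantics on all graphs gives up a mandatory characteristic. The top-based semantics of \cite{MN18}, for example, give up Neutralisation.

The sufficiency half of Theorem~\ref{thm:main} uses classical ideas. Theorem~\ref{thm:exist} belongs to the theory of global univalence \cite{GN65}, and its sign argument is of the kind used for the sign-real spectral radius \cite{Ru97}. That several equilibria require a positive cycle is known as Thomas' rule \cite{So03}. Our contribution is the converse for arbitrary semantics: enough positive feedback defeats every one of them. To our knowledge this has no predecessor in argumentation. In its proof, the colouring adapts the construction of Chv\'atal and Lov\'asz \cite{CL74}, and the choice of partitions by a fixed point theorem resembles the method of \cite{Ka97}.

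The form of Theorem~\ref{thm:main} has a model in social choice. Dasgupta and Maskin \cite{DM08} show that majority rule satisfies their axioms on every domain of preferences on which any voting rule does.

\section{Conclusion and Future work}\label{sec:future}

A domain admits a semantics with the mandatory characteristics exactly when its echo radius is bounded. The indegree bound for direct aggregation can thus be relaxed considerably. The restriction that remains is forced by the characteristics, and neither another formula nor another scale removes it.

The result has three limits. First, it concerns domains. Classes that are not closed under subgraphs and premises are not classified. Second, the bound $B$ depends on the rule, and the proof does not estimate it. We obtain the exact threshold only for direct aggregation. Third, on $\dom_d$ direct aggregation is computed by solving a linear system. Its iteration may diverge there, as on the second graph of Example~\ref{ex:hub} for $m>d^2$.

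It remains to determine the domains that admit a semantics with the mandatory characteristics and a convergent iteration. Corollary~\ref{cor:domains} settles this for domains that are closed under turning attacks into supports. It would also be useful to know how efficiently the echo radius can be approximated.

\appendix
\section*{Omitted proofs}

\begin{proof}[Proof of Theorem~\ref{thm:properties}]
Continuity is part of Theorem~\ref{thm:exist}.

\medskip\noindent
Equivalence, Conservativity, Initial Monotony, Parent Monotony, Reinforcement, Causality: in each case the hypotheses compare the weights and the sums $\sum_bg_{ab}x_b$. The conclusion follows from \eqref{eq:direct} and the properties of $\iota$.

\medskip\noindent
Anonymity, Neutrality, Neutralisation, Interchangeability: the old degree vector, renamed in the case of Anonymity, solves the equation of the new \wasa. By uniqueness it is the new degree vector.

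\medskip\noindent
Independence, Directionality: the equations for $a$ and the arguments from which $a$ is reachable form the system of an induced subgraph. This system has a unique solution, and the change in question does not affect it.

\medskip\noindent
Impact: let $x$ and $x'$ be the degrees in $\A$ and $\A|_b$, so that $x_b>0=x'_b$. If $a=b$, the edge must be a support, since a self-attacker is its own backer, and the claim is $x'_b<x_b$.

Let $a\neq b$. By hypothesis all walks from $b$ to $a$ have the sign $g_{ab}$, where the sign of a walk is the product of the signs of its edges. Let $W$ be the set of arguments other than $b$ on these walks. For $c\in W$, all walks from $b$ to $c$ have one sign $s_c$. Put $s_b=1$. Every edge from $c'\in W\cup\{b\}$ to $c\in W$ then has sign $s_cs_{c'}$. In particular, the subgraph $G_W$ induced by $W$ is balanced.

Any other parent of a member of $W$ is unreachable from $b$, so it has the same degree in both \wasa. Put $y_c=s_c(x_c-x'_c)$ for $c\in W$. Subtracting the two instances of \eqref{eq:direct} gives numbers $\theta_c\in[0,1]$ with
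\[
y_c=\frac{\theta_c}d\Bigl(\sum_{c'\in W}|g_{cc'}|\,y_{c'}+|g_{cb}|\,x_b\Bigr).
\]
The non-negative matrix $M=\frac1d\Theta|G_W|$ has spectral radius below $1$. So $(\Id-M)^{-1}=\sum_iM^i$ is non-negative, and $y\geq0$. For $c=a$ the bracket is therefore at least $x_b>0$. This bracket is $g_{ab}$ times the difference between the signed sums of parent degrees of $a$ in $\A$ and in $\A|_b$. Applying $\iota$ gives $x'_a\prec x_a$ for a support and $x_a\prec x'_a$ for an attack.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Suppose $\beta(\dom)=\infty$. By Theorem~\ref{thm:echo}, some balanced $H\in\dom$ carries an echo. Take its realisation, and let $M$ be the maximal indegree of the realisation. Give each argument of $H$ a further $M$ supporting and $M$ attacking premises of its own, all of weight $0$. This does not change $f$. The graph now stays fixed. Let $x^*$ be the chosen solution, restricted to $H$.

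We move the weights along a path. For each $a$ with $s_a=1$, lower its new supporters and its own weight to $\min D$, and raise its new attackers to $\max D$. For each $a$ with $s_a=-1$ do the opposite. Along this path $f$ decreases with respect to $\sqsubseteq$ and continues to preserve $\sqsubseteq$. So $f(x^-)\sqsubset x^-$ holds throughout.

At the end of the path, an argument with $s_a=1$ has weight $\min D$. Its profile is $-M\,\partial D$ plus at most $M$ terms $\pm\delta_x$. By (R1) we may replace each term by $\pm(\delta_x-\delta_0)$. Each profile $\partial D\mp(\delta_x-\delta_0)$ has the form $\partial S$. So by (R3), $f_a\leq F(\min D,0)=\min D$. Likewise $f_a=\max D$ if $s_a=-1$. Hence at the end of the path the chosen solution satisfies $x\sqsubseteq x^-$.

The set of times at which the chosen solution satisfies $x\sqsubseteq x^-$ is closed. It is also open, because at such a time $x=f(x)\sqsubseteq f(x^-)\sqsubset x^-$. So it is the whole path, and $x^*\sqsubseteq x^-$. Moving the weights in the opposite directions gives $x^+\sqsubseteq x^*$ in the same way. This contradicts $x^-\sqsubset x^+$.
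\end{proof}

\end{document}
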